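# Minimax Risk for Variable Length Markov Chains and a Phase Transition in the Smallest Transition Probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary variable length Markov chain (VLMC) on a fixed finite alphabet is observed along one path of length $n$. It has at most $s$ contexts and its transition probabilities are at least a fixed $\delta>0$. Nothing else is assumed about its depth or mixing rate. We determine the minimax excess risk, on an independent realization, of a fitted VLMC with polynomially many contexts. For the Kullback-Leibler and $L_2$ losses it is $\min\{1,s/n+\Psi(n,s)\}$ with an explicit function $\Psi$, up to constants in the term $s/n$ and powers of $\log s$ in the term $\Psi$. For the zero-one loss, $\sqrt{s/n}$ replaces $s/n$.

There is a critical value of $\delta$, equal to $(2-\sqrt3)/4$ for binary data. Above it, the rates for independent data hold for all $n$ and $s$. Below it, uniformly consistent estimation needs $s^{\gamma+o(1)}$ observations with $\gamma>1$, and the rates for independent data set in only at a still larger power of $s$. Pruning rules which run in polynomial time and do not use $s$ attain the upper bounds.

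*Key words and phrases.* Context tree, final prediction error, Kullback-Leibler information, metastability, minimax risk, model selection, tree pruning, zero-one loss.

Short title: Minimax risk for variable length Markov chains

## 1 Introduction

Variable length Markov chains (VLMC), which go back to Rissanen (1983), describe long memory with few parameters. Their statistical appeal rests on the expectation that the amount of data needed is governed by the number of contexts and not by the length of the memory.

Bühlmann (2000) formulates the selection of a VLMC as the minimization of a risk. The model is fitted on one path and judged on an independent realization, by the Kullback-Leibler information or by the final prediction error with the $L_2$ or zero-one loss. His basic assumption on the source is that all transition probabilities are positive. For a fixed source he bounds the asymptotic variance term of the $L_2$ risk by a multiple of (number of contexts)$/n$, but the multiple depends on the order of the source. Two questions are thus left open when the tree is large.

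**Problem 1.** Under positivity alone, how small can these risks be made for sources with $s$ contexts? In particular, is $s$ the right measure of complexity?

**Problem 2.** Can the best rate be attained by a computationally feasible selection rule which does not know $s$?

We answer both for a fixed lower bound $\delta$ on the transition probabilities. The minimax risk has two terms. The first is the usual cost of $s$ parameters, and we find it up to constants. The second is the stationary mass which a VLMC with $s$ contexts can hide from a path of length $n$, and we find it up to powers of $\log s$. The second term is negligible if $\delta$ exceeds a critical value $\delta_c$. For $\delta<\delta_c$ it dominates over a polynomial range of sample sizes, even when the true tree is known.

Earlier bounds for growing trees control the dependence by assumption. Bühlmann and Wyner (1999) impose a uniform Doeblin-type condition. The single-path guarantee of Ron et al. (1996) involves a spectral gap. The oracle inequalities of Garivier and Lerasle (2011) and of Belloni and Oliveira (2017) use concentration or mixing conditions and carry logarithmic factors. Mixing parameters also enter the bounds for chains of fixed order in Wolfer and Kontorovich (2019) and the out-of-sample bounds of Yüksel and Flammarion (2025). Hao et al. (2018) assume only positivity, but keep the state space fixed as $n\to\infty$.

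Results without mixing assumptions mostly concern other risks. Han et al. (2021) predict the continuation of the observed path. Parts of the state space which the path avoids then hardly matter, and dependence costs only a logarithmic factor. Skorski (2026) estimates every transition probability of a binary chain of given order and bounded bias, without weighting contexts by their probability. Asadi et al. (2014) and Høst-Madsen (2020) show that one path can be arbitrarily unrepresentative when transition probabilities may approach zero. We measure how much of this effect survives when they may not.

Section 2 defines the model class and the exponents. Section 3 gives the minimax rates and section 4 the selection rules. Section 5 evaluates the exponents in examples, section 6 concludes, and section 7 contains the proofs.

## 2 Variable length Markov chains

Let $\mathcal X=\{0,\dots,d-1\}$ with $d\ge2$. Words are written in forward time, so that a suffix is the most recent part of a word.

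**Definition 2.1** *Let $I$ be a finite set of words which is closed under taking suffixes. The context of a past $a=(\dots,a_{-1},a_0)$ is its shortest suffix not in $I$. The set $\tau$ of all contexts is the context tree with internal nodes $I$. A stationary process is a VLMC with tree $\tau$ if the law $g(\cdot|a)$ of the next symbol depends only on the context of $a$.*

We have $|\tau|=1+(d-1)|I|$. Bühlmann (2000) also admits incomplete trees. Completing such a tree multiplies the number of contexts by at most $d$, which does not affect our results.

Fix $0<\delta<1/d$ and put $\rho=1-(d-1)\delta$. Let $\Delta$ be the set of probability vectors on $\mathcal X$ with all entries at least $\delta$. These entries are then at most $\rho$.

**Definition 2.2** *$\mathcal M(s)$ is the class of stationary VLMC's with at most $s$ contexts which satisfy*

**(A)** $g(\cdot|a)\in\Delta$ *for every past $a$.*

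We write $\pi(w)$ for the stationary probability of a word $w$. For functions of the past, $\pi(f)$ is the stationary mean and $\|f\|^2=\pi(|f|^2)$, where $|\cdot|$ is the Euclidean norm.

### 2.1 The exponents

Let $p,q\in\Delta$ be given by $p(0)=\rho$ and $q(1)=\rho$, all other entries being $\delta$. For a word $w$, $p(w)$ and $q(w)$ denote product probabilities. Define the compact curve
$$\mathcal C=\Big\{(u,v):\ 0\le u\le v,\ \sum_{x\in\mathcal X}p(x)^uq(x)^v=1\Big\}$$
and the function
$$\Psi(n,s)=\max_{(u,v)\in\mathcal C}\Big(\frac{s}{(ns)^{u+v}}\Big)^{1/v}.\tag{2.1}$$
The curve meets the diagonal at $(\beta/2,\beta/2)$, where $\beta\in(0,1)$ solves
$$2(\rho\delta)^{\beta/2}+(d-2)\delta^\beta=1.\tag{2.2}$$
Put $\gamma=1/\beta-1$. At $\beta=1/2$, the left side of (2.2) is a concave function of $\delta$ which equals $0$ at $\delta=0$ and $\sqrt d$ at $\delta=1/d$. It therefore takes the value 1 at a unique point $\delta_c$. We have $\gamma<1$ for $\delta>\delta_c$ and $\gamma>1$ for $\delta<\delta_c$.

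## 3 Risk functions and their minimax rates

For a true law $g$ and a forecast $h$ on $\mathcal X$, the three excess losses are
$$\ell_{KL}(g,h)=\sum_xg(x)\log\frac{g(x)}{h(x)},\qquad \ell_{L_2}(g,h)=\Big(\sum_xx\,(g(x)-h(x))\Big)^2,$$
$$\ell_{01}(g,h)=\max_xg(x)-g(\operatorname{argmax}h),$$
with a fixed rule for ties. Let $\hat g$ be the transition kernel of a VLMC fitted to $X_1^n$, and let $Y$ be an independent realization of the source $P$. The risk is
$$R_\ell(\hat g,P)=\mathbb E\,\ell\big(g(\cdot|Y_{-\infty}^0),\hat g(\cdot|Y_{-\infty}^0)\big).$$
For the $L_2$ and zero-one losses, this is the final prediction error of Bühlmann (2000) minus its oracle part. For $\ell_{KL}$ it is the expected Kullback-Leibler information per symbol of a long test sequence.

Fix any $B\ge1$ and define
$$R_\ell(n,s)=\inf_{\hat g}\ \sup_{P\in\mathcal M(s)}R_\ell(\hat g,P).$$
The infimum is over all estimators, possibly randomized, whose tree has at most $(n+s)^B$ contexts. Some restriction of this kind is necessary, since an unrestricted predictor could learn $P$ from the infinite past of $Y$. Put
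$$r_\ell(n,s)=s/n\quad(\ell=\ell_{KL},\ell_{L_2}),\qquad r_\ell(n,s)=\sqrt{s/n}\quad(\ell=\ell_{01}).$$

**Theorem 3.1** *There are $c,C>0$, depending only on $d,\delta,B$, such that for each of the three losses, all $n\ge1$ and all $s\ge d$,*
$$c\min\Big\{1,\ r_\ell(n,s)+\frac{\Psi(n,s)}{(\log 2s)^C}\Big\}\ \le\ R_\ell(n,s)\ \le\ C\min\Big\{1,\ r_\ell(n,s)+\Psi(n,s)(\log2s)^C\Big\}.$$

To describe the resulting regimes, let
$$a_{KL}=a_{L_2}=\sup_{(u,v)\in\mathcal C,\ u>0}\frac{1-u-2v}{u},\qquad a_{01}=\max_{(u,v)\in\mathcal C}\frac{2-2u-3v}{2u+v}.$$

**Corollary 3.1** *(i) If $\delta>\delta_c$, then $R_\ell(n,s)\asymp\min\{1,r_\ell(n,s)\}$ uniformly in $n\ge1$ and $s\ge d$.*

*(ii) If $\delta<\delta_c$, then $1<\gamma<a_\ell$. For fixed $a>0$, $n=\lfloor s^a\rfloor$ and $s\to\infty$,*
$$R_\ell(n,s)\ \begin{cases}\asymp1,&a<\gamma,\\ =\Psi(n,s)\,s^{o(1)},&\gamma<a<a_\ell,\\ \asymp r_\ell(n,s),&a>a_\ell.\end{cases}$$
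*In the middle range the risk tends to zero, but exceeds $r_\ell(n,s)$ by a positive power of $s$.*

**Remark 3.1.** Each family used for the lower bounds has one common tree. The lower bounds therefore also apply when the true tree is known.

**Remark 3.2.** The theorem does not follow from a bound on the mixing time. A blocking argument multiplies $s$ by the mixing time, which would lose a power of $s$ in Corollary 3.1(i). The key point, Lemma 7.3, is that different slowly visited parts of the state space must share the $s$ contexts. As a result, many hidden parts cost no more than $s$ parameters and a single hidden part, up to logarithmic factors in the latter.

**Remark 3.3.** The transition also occurs for full binary Markov chains. For $d=2$ and $u=v=\beta/2$, the chains constructed in section 7 have order at most $\log_2s$. Hence the sample size needed for a small risk over binary chains of order $k$ satisfying (A) is $2^{k\max(1,\gamma)}$, up to powers of $k$.

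## 4 Pruning rules which attain the rates

Let $b=\lfloor n/8\rfloor$ and $k_n=\lceil\log n/\log(1/\rho)\rceil$. If $b\le k_n$, return the uniform kernel. Otherwise take three blocks of length $k_n+b$ from the data, separated by gaps of length $b$. In each block the first $k_n$ symbols serve only as a past. All candidate trees have depth at most $k_n$. Denote by $e_x$ the unit vector of the symbol $x$.

**Step 1** For every word $w$ of length at most $k_n$, take the relative frequencies of the symbols following $w$ in block 1. Use the uniform law if $w$ does not occur. For each tree $\tau$ this gives a kernel $\tilde g_\tau$.

**Step 2** Let $\hat\tau$ minimize
$$\sum_{t\in\text{block }2}\big|e_{X_t}-\tilde g_\tau(\cdot|X_{t-k_n}^{t-1})\big|^2+4|\tau|.$$

**Step 3** Compute the relative frequencies on $\hat\tau$ from block 3, as in Step 1, and let $\hat g$ be their Euclidean projection onto $\Delta$.

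For the zero-one loss, omit the projection and replace Steps 1 and 2 by the following.

**Step 2′** Among all trees $\tau$ with a predicted symbol at each context, minimize the number of errors on block 2 plus $2\sqrt{b|\tau|\log(4d)}$. Call the minimizing tree $\hat\tau$.

Only words occurring in block 2 can be internal nodes of $\hat\tau$. Step 2 is thus a cost-complexity pruning (Breiman et al., 1984) on $O(n\log n)$ nodes. Step 2′ takes polynomial time by dynamic programming over the tree size. In both cases, comparison with the root tree gives $|\hat\tau|\le n$.

**Theorem 4.1** *These estimators, which use $\delta$ but not $s$, satisfy the upper bound of Theorem 3.1 for every $s\ge d$ and every $P\in\mathcal M(s)$.*

## 5 Numerical examples

For binary data, (2.2) gives
$$\gamma=\log_2\frac1{2\sqrt{\delta(1-\delta)}},\qquad \delta_c=\frac{2-\sqrt3}{4}\approx0.067.$$
For $d=4$ one finds $\delta_c\approx0.019$.

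Thus a binary VLMC with transition probabilities in $[0.1,0.9]$ can be fitted with Kullback-Leibler risk $O(s/n)$, whatever the shape of its tree. For $\delta=0.01$ we have $\gamma\approx2.33$, $a_{01}\approx2.8$ and $a_{KL}\approx5.5$. In the worst case about $s^{2.33}$ observations are then needed for a small risk, and about $s^{5.5}$ before the rate $s/n$ applies.

## 6 Conclusions

For $\delta>\delta_c$, the number of contexts measures the statistical complexity of a VLMC at every sample size, and no mixing assumption is needed. For $\delta<\delta_c$ it does so only for very long paths, and the required length depends on the loss. In both cases a feasible pruning rule attains the minimax exponent.

We have not determined the power of $\log s$ attached to $\Psi$. This leaves a logarithmic gap where $\Psi$ dominates and at the boundaries between regimes, including $\delta=\delta_c$. Our upper bounds concern the rules of section 4. Whether the context algorithm with a bootstrap cut-off attains the same exponents is not settled here.

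## 7 Proofs

Throughout, $c$ and $C$ are positive constants depending only on $d,\delta,B$, and $\Lambda=\log s$.

The set $K=\{(u,v)\in[0,\infty)^2:\sum_xp(x)^uq(x)^v\le1\}$ is convex and symmetric. It contains the segment $u+v=1$ by Hölder's inequality. On $\mathcal C$ we also have $1\ge\delta^u\sum_xq(x)^v\ge\delta^u\rho^{v-1}$. With $A=\log\delta/\log\rho$, it follows that
$$\beta\le u+v\le1,\qquad v\ge\beta/2,\qquad 1-v\le Au\qquad\text{on }\mathcal C.\tag{7.1}$$
From (2.1),
$$n\Psi(n,s)=\max_{\mathcal C}\big(s^{1-u-v}n^{-u}\big)^{1/v},\tag{7.2}$$
$$\Psi(n,s)\ge(s^\gamma/n)^2,\qquad \Psi(n/z,s)\le z^2\Psi(n,s)\ \ (z\ge1),\qquad n\Psi(n,s)\le1\ \ (n\ge s^A).\tag{7.3}$$

The classes $\mathcal M(s)$ increase with $s$, and $n\Psi(n,s)$ is bounded for bounded $s$. For the upper bounds we may therefore assume that $s$ exceeds a large constant.

### Tests with few leaves

A *test* is a finite complete prefix-free set of words, called leaves, each marked 'accept' or 'reject'. A law on $\mathcal X^{\mathbb N}$ is *admissible* if all its one-step conditional laws lie in $\Delta$.

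The next lemma is a variable length analogue of the trade-off between error exponents in Hoeffding (1965). Its reduction to the memoryless pair $p,q$ is in the spirit of Berlekamp's (1964) observation that feedback does not help to separate two messages on a binary symmetric channel.

**Lemma 7.1** *Let $P,Q$ be admissible and $\xi\ge\eta\ge2$. Every test with $M$ leaves satisfies*
$$M+\xi P(\text{accept})+\eta Q(\text{reject})\ \ge\ c(\log\eta)^{-C}\min_{(u,v)\in\mathcal C}\xi^u\eta^v.$$

*Proof.* For $\xi,\eta\ge0$, let $V(\xi,\eta)$ be the infimum of the left side over all tests and all admissible $P,Q$. It is concave, as an infimum of affine functions, and $V(0,0)=1$. Conditioning on the first symbol gives
$$V(\xi,\eta)=\min\Big\{1+\min(\xi,\eta),\ \inf_{p',q'\in\Delta}\sum_xV(\xi p'(x),\eta q'(x))\Big\}.$$
By concavity we may restrict $p'$ and $q'$ to vertices of $\Delta$. If $p'=q'$, the inequality $V(z\xi,z\eta)\ge zV(\xi,\eta)+1-z$ for $z\in[0,1]$ shows that the sum is at least $V(\xi,\eta)+d-1$. Such a pair never attains the minimum. Two distinct vertices are $p,q$ up to a permutation of the symbols. Hence
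$$V(\xi,\eta)=\min\Big\{1+\min(\xi,\eta),\ \sum_xV(\xi p(x),\eta q(x))\Big\}.\tag{7.4}$$

Let $\Omega$ be a set of words of equal length with $\xi p(w)\ge1$ and $\eta q(w)\ge1$ for all $w\in\Omega$. A word $w'$ is a prefix of at most $\min(\xi p(w'),\eta q(w'))$ members of $\Omega$. By backward induction in (7.4), it is a prefix of at most $V(\xi p(w'),\eta q(w'))$ members. Thus $V(\xi,\eta)\ge|\Omega|$.

Now let $(u,v)$ minimize $u\log\xi+v\log\eta$ over $K$. Since $\xi\ge\eta\ge2$, we can take $(u,v)\in\mathcal C$. Put $r=p^uq^v$. The Kuhn-Tucker conditions give $\lambda\ge0$ with
$$\log\xi\ge-\lambda\sum_xr(x)\log p(x),\qquad \log\eta=-\lambda\sum_xr(x)\log q(x),$$
with equality in the first relation if $u>0$. Therefore $\lambda\le C\log\eta$ and $\exp(-\lambda\sum_xr(x)\log r(x))=\xi^u\eta^v$.

Take for $\Omega$ all words containing each symbol $x$ exactly $\lfloor\lambda r(x)\rfloor$ times. These words satisfy both constraints, and Stirling's formula gives $|\Omega|\ge(2+\lambda)^{-C}\xi^u\eta^v$. □

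### The state process

Fix $P\in\mathcal M(s)$ with internal nodes $I$. Let $\mathcal F$ be the set of all contiguous subwords of members of $I$. Each word in $\mathcal F$ is a prefix of a member of $I$, so $\mathcal F$ has at most $s$ words of each length.

Let $Z_t$ be the shortest suffix of $X_{-\infty}^t$ not in $\mathcal F$. It determines the context, and $Z_{t+1}$ is a suffix of $Z_tX_{t+1}$. So $(Z_t)$ is a finite Markov chain, with transition operator $\Pi$. This is the finite-state closure, cf. Martín et al. (2004).

Choose $k\asymp\Lambda$ with $s\rho^k\le s^{-2/\beta}$. Let $\mathcal V$ be the set of words of length at most $k$ which are not in $\mathcal F$ but have all their proper prefixes in $\mathcal F$. Then $|\mathcal V|\le Cs\Lambda$. After a word $y\in\mathcal V$ the state is a function $z(y)$ of $y$ alone. From every initial state,
$$\mathbb P[X_1^k\text{ has no prefix in }\mathcal V]\le s\rho^k\le s^{-2/\beta}.\tag{7.5}$$

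For a nonzero function $\varphi\ge0$ of the state and $T\ge1$, put
$$G_T\varphi=\sum_{t\ge0}(1-1/T)^t\,\Pi^t\varphi.$$
Write $\operatorname{osc}f=\max f-\min f$.

**Lemma 7.2** *There is a power of two $t_*$, with $2\le t_*\le s^\gamma\Lambda^C$, such that the following hold.*

*(i) $\operatorname{osc}(\Pi^{t_*}f)\le\frac12\operatorname{osc}f$ for every function $f$ of the state.*

*(ii) With $\Gamma=\max G_{t_*}\varphi$ and a constant $c_0>0$,*
$$\mathbb P\Big[\sum_{t=0}^{n-1}\varphi(Z_t)<2c_0n\pi(\varphi)\Big]\le C\exp(-cn\pi(\varphi)/\Gamma).$$

*Proof.* (i) Let $P',Q'$ be the laws of the future from two states. Consider the test whose leaves are $\mathcal V$ and the words of length $k$ in $\mathcal F$. It has at most $Cs\Lambda$ leaves. Mark them so that the two error probabilities add up to $\sum_y\min(P'(y),Q'(y))$.

Apply Lemma 7.1 with $\xi=\eta=s^{1/\beta}\Lambda^{C'}$ and $C'$ large. The sum is then at least $s/\xi=s^{-\gamma}\Lambda^{-C'}$. By (7.5), the leaves in $\mathcal V$ contribute at least half of this amount. The two chains can therefore be coupled within $k$ steps with probability at least $s^{-\gamma}\Lambda^{-C'}/2$. Iteration gives (i).

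(ii) We have $0\le\sum_{t<t_*}\Pi^t\varphi\le4\Gamma$. By (i), the function $H=\sum_{t\ge0}(\Pi^t\varphi-\pi(\varphi))$ has oscillation at most $8\Gamma$. Hence, for every $j$,
$$\Big|\sum_{t<j}\Pi^t\varphi-j\pi(\varphi)\Big|=|H-\Pi^jH|\le8\Gamma.$$
Take $j=\lceil16\Gamma/\pi(\varphi)\rceil\le17\Gamma/\pi(\varphi)$ and $S=\sum_{t<j}\varphi(Z_t)$. From every initial state, $8\Gamma\le\mathbb ES\le25\Gamma$.

Since $S^2\le2\sum_{t<j}\varphi(Z_t)\sum_{t\le t'<j}\varphi(Z_{t'})$, the Markov property gives $\mathbb ES^2\le2(25\Gamma)^2$. By the Paley-Zygmund inequality, $\mathbb P[S\ge4\Gamma]\ge c$ from every state. A binomial tail bound for $\lfloor n/j\rfloor$ consecutive blocks proves (ii). □

### Slowly sampled contexts

Put $\alpha=\log(1/\rho)/\log d\in(0,1)$. The next lemma is the main step of the upper bound. If many functions are sampled slowly, one of them yields a good test with few leaves, and Lemma 7.1 limits such tests. A related principle, that many slow modes force a small set which is hard to leave, appears in Arora et al. (2010).

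**Lemma 7.3** *Let $\bar s\ge s$, and let $\varphi_i\ge0$ be finitely many nonzero functions of the state with*
$$\sum_i\varphi_i\le2,\qquad\sum_i\max\varphi_i\le\bar s^{\,1-\alpha}.$$
*Put $\Gamma_i=\max G_{t_*}\varphi_i$. Suppose that $m\ge\max(\sqrt s,\ t_*\Lambda^2)$ and that $\Gamma_i\ge m\pi(\varphi_i)$ for all $i$. Then*
$$\sum_i\Gamma_i\le C\bar s+\Lambda^Cm\Psi(m,s).$$

*Proof.* *Choice of a time scale.* Let $l=\log_2t_*\le C\Lambda$ and $\Gamma_i(T)=\max G_T\varphi_i$. Assign to $i$ the largest power of two $T<t_*$ with $\Gamma_i(2T)\ge(1+1/l)\Gamma_i(T)$. If there is none, then $\Gamma_i\le e\max\varphi_i$, and such indices contribute at most $e\bar s$.

For the other indices put
$$f_i=G_{2T}\varphi_i-G_T\varphi_i\ge0,\qquad F_i=\max f_i.$$
By the choice of $T$,
$$F_i\ge\Gamma_i(2T)-\Gamma_i(T)\ge\frac{\Gamma_i(2T)}{l+1}\ge\frac{\Gamma_i}{e(l+1)}.\tag{7.6}$$
Fix $T$, consider only the indices assigned to it, and let $\Theta=\sum_iF_i$. There are $l$ scales, so it suffices to prove
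$$\Theta\le\bar s\Lambda^{-2}+\Lambda^Cm\Psi(m,s).\tag{7.7}$$
Since $F_i\le2T\max\varphi_i$,
$$\Theta\le2T\bar s^{\,1-\alpha}.\tag{7.8}$$
This proves (7.7) if $T\le\Lambda^3$. Assume from now on that $T>\Lambda^3$, so that $T>k$.

*A test for each index.* The identity $G_T\varphi=\varphi+(1-1/T)\Pi G_T\varphi$ gives
$$f_i=\Big(1-\frac1{2T}\Big)\Pi f_i+\frac1{2T}\Pi G_T\varphi_i.\tag{7.9}$$
Let $\sigma$ be the first $t$ with $X_1^t\in\mathcal V$, or $k$ if there is none. Let
$$W_i=\{y\in\mathcal V:\ f_i(z(y))>F_i/2\},$$
and accept when the future begins with a word of $W_i$. This test needs at most $1+dk|W_i|$ leaves.

Let $Q_i$ be the law of the future from a maximizer of $f_i$. By (7.9), $f_i-\Pi f_i\le\Gamma_i/(2T)$. Optional stopping shows that $F_i-f_i(Z_\sigma)$ has mean at most $k\Gamma_i/(2T)$ under $Q_i$. Markov's inequality, (7.5) and (7.6) give
$$Q_i(\text{reject})\le C\Lambda^2/T.\tag{7.10}$$
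In particular, $W_i$ is not empty.

Let $P_i$ be the law of the future from a minimizer of $f_i$. We have
$$\min f_i\le\pi(f_i)=T\pi(\varphi_i)\le T\Gamma_i/m\le F_i/4.$$
By (7.9), $(1-1/(2T))^tf_i(Z_t)$ is a supermartingale. Under $P_i$, the mean of $f_i(Z_\sigma)-\min f_i$ is therefore at most $(k/T)\min f_i\le k\Gamma_i/m$. Hence
$$P_i(\text{accept})\le C\Lambda^2/m.\tag{7.11}$$

*One of the tests is small.* At every state, $\sum_if_i\le G_{2T}\sum_i\varphi_i\le4T$. Summing over $y\in\mathcal V$ gives
$$\sum_iF_i|W_i|\le8T|\mathcal V|.$$
Put $j=\max(1,\Theta/T)$. Some index has $|W_i|\le8|\mathcal V|/j$. Its test has at most $M=C\Lambda^2s/j$ leaves, and $M\ge1$.

Apply Lemma 7.1 to this test with $\xi=Mm$ and $\eta=MT$. Here $\log\eta\le C\Lambda$. By (7.10) and (7.11), some $(u,v)\in\mathcal C$ satisfies $(Mm)^u(MT)^v\le\Lambda^CM$. Since $T\ge\Theta/j$,
$$\Theta^v\le\Lambda^C\,m^{-u}\,s^{1-u-v}\,j^{\,u+2v-1}.\tag{7.12}$$

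If $u+2v\le1$, the last factor is at most 1. Then (7.2) and $v\ge\beta/2$ give $\Theta\le\Lambda^Cm\Psi(m,s)$.

If $u+2v>1$, use $j\le2\bar s^{\,1-\alpha}$ from (7.8), together with $s\le\bar s$ and $m\ge\sqrt s$. This gives
$$(\Theta/\bar s)^v\le\Lambda^Cs^{-u/2-\alpha(u+2v-1)}.$$
The exponent is bounded away from zero, because either $v\ge3/4$ or, by (7.1), $u\ge1/(4A)$. Thus (7.7) holds in both cases. □

Let $N(w)$ be the number of $t\in\{1,\dots,n\}$ for which $X_{-\infty}^{t-1}$ ends in $w$. Let $\hat\pi$ be the empirical law of these $n$ pasts. For a tree $\tau$ define the undersampled mass
$$U(\tau)=\sum_{w\in\tau}\pi(w)1_{[N(w)<c_0n\pi(w)]}.$$
Every function $f$ of the $\tau$-context with values in $[0,2]$, even a data-dependent one, satisfies
$$\pi(f)\le\hat\pi(f)/c_0+2U(\tau).\tag{7.13}$$
Put $\varepsilon_n=s/n+\Lambda^{C_1}\Psi(n,s)$, with $C_1$ a sufficiently large constant.

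**Lemma 7.4** *For every nonrandom tree $\tau$, $\ \mathbb EU(\tau)\le C(|\tau|/n+\varepsilon_n)$.*

*Proof.* By (7.3), $\varepsilon_n\ge1$ unless
$$n\ge\max(s,\ t_*\Lambda^4),\tag{7.14}$$
so assume (7.14). Let $\bar s=\max(s,|\tau|)$, $k'=\lceil\log\bar s/\log(1/\rho)\rceil$ and $k_w=\max(k',|w|)$. For $w\in\tau$ put
$$\varphi_w(z)=\mathbb P[X_1^{k_w}\text{ ends in }w\mid Z_0=z].$$
Then $\pi(\varphi_w)=\pi(w)$ and $\varphi_w\le\rho^{|w|}$. The events belonging to contexts of length at most $k'$ are disjoint, so $\sum_w\varphi_w\le1+\bar s\rho^{k'}\le2$. Kraft's equality and Hölder's inequality give
$$\sum_{w\in\tau}\rho^{|w|}=\sum_{w\in\tau}(d^{-|w|})^\alpha\le\bar s^{\,1-\alpha}.\tag{7.15}$$

Let $\bar N(w)=\sum_{t=1}^n\varphi_w(Z_{t-1-k_w})$. Condition each indicator in $N(w)$ on its past with the last $i$ symbols removed, for $i=0,\dots,k_w$. The resulting variable has mean $\pi(w)$ and is at most $\rho^{\min(i,|w|)}$.

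Telescoping in $i$ writes $N(w)-\bar N(w)$ as a sum of $k_w$ martingales. The one with index $i$ has second moment at most $n\pi(w)\rho^{\min(i,|w|)}$. By Minkowski's inequality,
$$\mathbb E(N(w)-\bar N(w))^2\le Cn\pi(w)(1+k'^2\rho^{|w|}).$$
Chebyshev's inequality and (7.15) yield
$$\sum_w\pi(w)\,\mathbb P\big[|N(w)-\bar N(w)|>c_0n\pi(w)\big]\le C\bar s/n.$$

Next take $m=n/(C_2\log n)$ with $C_2$ large. By (7.14) it satisfies the condition of Lemma 7.3. Let $\Gamma_w=\max G_{t_*}\varphi_w$. Lemma 7.2(ii), the bound $e^{-z}\le1/z$ and Lemma 7.3 give
$$\sum_w\pi(w)\,\mathbb P[\bar N(w)<2c_0n\pi(w)]\le Ce^{-cn/m}+\frac Cn\sum_{w:\ \Gamma_w\ge m\pi(w)}\Gamma_w\le\frac{C\bar s+\Lambda^Cm\Psi(m,s)}n.$$
If $m\ge s^A$, then $m\Psi(m,s)\le1$ by (7.3). Otherwise $\log n\le C\Lambda$, and (7.3) gives $m\Psi(m,s)\le C\Lambda n\Psi(n,s)$. □

### Proof of Theorem 4.1

The risks of the estimators are bounded, so we may assume (7.14). By Lemma 7.2(i), the joint law of the three blocks is within $2\cdot2^{-\lfloor b/t_*\rfloor}\le C/n$ in total variation of the product law. We therefore treat the blocks as parts of three independent stationary realizations. By (7.3), Lemma 7.4 applies to each block with the same bound up to constants. Write $\hat\pi_2$ and $\hat\pi_3$ for the empirical laws in blocks 2 and 3.

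Let $\bar\tau$ be the true tree cut at depth $k_n$. Let $\bar g$ be a kernel on $\bar\tau$ which equals $g$ on all true contexts of length at most $k_n$. Then
$$\pi(g\ne\bar g)\le s\rho^{k_n}\le s/n.\tag{7.16}$$

*Fitting on a fixed tree.* Let $\tilde g_\tau$ be the frequency estimate from one block. Let $h_w$ be the true law of the next symbol given $w\in\tau$. The kernel $h$ minimizes $\|h-g\|^2$ among kernels on $\tau$, and we call the minimum $\operatorname{bias}(\tau)$.

Write $g_t=g(\cdot|X_{-\infty}^{t-1})$. With sums over the times at which $w$ is the context,
$$N(w)(\tilde g_\tau(\cdot|w)-h_w)=M_w+\sum_t(g_t-h_w),\qquad M_w=\sum_t(e_{X_t}-g_t).$$
The martingale $M_w$ has $\mathbb E|M_w|^2\le b\pi(w)$. If $N(w)\ge c_0b\pi(w)$, then
$$\pi(w)|\tilde g_\tau(\cdot|w)-h_w|^2\le\frac{C|M_w|^2}{b^2\pi(w)}+\frac Cb\sum_t|g_t-h_w|^2.$$
The other contexts contribute at most $2U(\tau)$ in total. Hence
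$$\mathbb E\|\tilde g_\tau-g\|^2\le C\big(\operatorname{bias}(\tau)+|\tau|/n+\varepsilon_n\big).\tag{7.17}$$

*Selection.* Condition on block 1. On block 2, let $D_t=\tilde g_\tau(\cdot|X_{-\infty}^{t-1})-g_t$, and put
$$S(\tau)=\sum_t|D_t|^2,\qquad M(\tau)=\sum_t\langle e_{X_t}-g_t,D_t\rangle.$$
Up to a term not depending on $\tau$, the criterion of Step 2 is $S(\tau)-2M(\tau)+4|\tau|$.

Hoeffding's lemma gives $\mathbb E\exp(M(\tau)-S(\tau)/4)\le1$. Trees have a prefix code with one bit per node, so $\sum_\tau4^{-|\tau|}\le1$. By Jensen's inequality,
$$\mathbb E\max_\tau\{2M(\tau)-S(\tau)/2-3|\tau|\}\le0.$$
Comparing $\hat\tau$ with $\bar\tau$, and using (7.16) and (7.17), we obtain
$$\mathbb E\big[S(\hat\tau)/2+|\hat\tau|\big]\le b\,\mathbb E\|\tilde g_{\bar\tau}-g\|^2+4s\le Cn\varepsilon_n.\tag{7.18}$$

*Bias of the selected tree.* Define $h^*=\tilde g_{\hat\tau}$ on pasts whose $\hat\tau$-context is shorter than their $\bar\tau$-context, and $h^*=\bar g$ elsewhere. Then $h^*$ is a kernel on $\hat\tau$ and also on $\bar\tau$. Moreover, $|h^*-\bar g|\le|\tilde g_{\hat\tau}-\bar g|$.

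Apply (7.13) to the nonrandom tree $\bar\tau$ in block 2:
$$\|h^*-\bar g\|^2\le\hat\pi_2(|\tilde g_{\hat\tau}-\bar g|^2)/c_0+2U(\bar\tau).$$
With (7.16), (7.18) and Lemma 7.4, this gives $\mathbb E\operatorname{bias}(\hat\tau)\le C\varepsilon_n$.

Now apply (7.17) to block 3, conditionally on $\hat\tau$. Projection onto $\Delta$ does not increase the error, so $\mathbb E\|\hat g-g\|^2\le C\varepsilon_n$. Both $\ell_{KL}$ and $\ell_{L_2}$ are at most $C|\hat g-g|^2$ on $\Delta$. This proves the theorem for these two losses.

*The zero-one loss.* For a prediction rule $f$, let $E_f(a)=\max_x\bar g(x|a)-\bar g(f(a)|a)$. By (7.16), using $\bar g$ in place of $g$ changes the expectations below by at most $Cs/n$.

The number of errors of a fixed rule on block 2 differs from its compensator by more than $z$ with probability at most $2e^{-2z^2/b}$. Also, $\sum(4d)^{-|\tau|}\le1$ when the sum runs over trees with predicted symbols. So these differences are simultaneously at most $\sqrt{b|\tau|\log(4d)}$ plus a random variable of mean at most $C\sqrt b$. Comparing the minimizer $\tilde f$ of Step 2′ with the best rule for $\bar g$ gives
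$$\mathbb E\big[\hat\pi_2(E_{\tilde f})+\sqrt{|\hat\tau|/n}\big]\le C\sqrt{s/n}.\tag{7.19}$$

Let $f^*$ equal $\tilde f$ where the $\hat\tau$-context is shorter than the $\bar\tau$-context, and the best rule for $\bar g$ elsewhere. As before, $f^*$ is a rule on both trees, and (7.13) gives $\mathbb E\pi(E_{f^*})\le C(\sqrt{s/n}+\varepsilon_n)$.

The final rule $\hat f$ makes no more errors than $f^*$ on block 3. With the martingales $M_w$ of that block,
$$\hat\pi_3(E_{\hat f})\le\hat\pi_3(E_{f^*})+\frac2b\sum_{w\in\hat\tau}|M_w|+2\hat\pi_3(g\neq\bar g).$$
Given block 2, the right side has mean at most $\pi(E_{f^*})+2\sqrt{|\hat\tau|/b}+2s/n$.

Finally, apply (7.13) in block 3 to the common refinement of $\hat\tau$ and $\bar\tau$. It has at most $|\hat\tau|+s$ contexts. By Lemma 7.4 and $U\le1$, its undersampled mass has conditional mean at most $C(\sqrt{|\hat\tau|/n}+\varepsilon_n)$. Together with (7.19), this gives $\mathbb E\pi(E_{\hat f})\le C(\sqrt{s/n}+\varepsilon_n)$. □

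### Proof of Theorem 3.1

The upper bound is Theorem 4.1. We prove two lower bounds by the pairing argument of Assouad (1983).

Let $P_\omega$ be a family of sources with a common tree, indexed by a binary vector $\omega$. Fix an estimator and condition on its randomization. An *outcome* $o$ consists of $X_1^n$, the last $D$ symbols of $Y_{-\infty}^0$, and the contexts preceding these two strings.

Call $o$ *short* if the fitted context of $Y_{-\infty}^0$ has length at most $D$. This property depends only on $o$, and a short outcome determines the forecast. Given the training path, the outcome fails to be short with probability at most $(n+s)^B\rho^D$. Taking $D=\lceil C\log(n+s)\rceil$, we can make this smaller than any fixed negative power of $n+s$.

Let $O$ be a set of short outcomes. Attach to each $o\in O$ a coordinate of $\omega$, and let $\omega^o$ be $\omega$ with that coordinate changed. Suppose that the excess losses of any forecast at the test context, under $\omega$ and under $\omega^o$, add up to at least $\vartheta$. Pairing $\omega$ with $\omega^o$ for each $o$ gives
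$$\operatorname{ave}_\omega R_\ell(\hat g,P_\omega)\ge\frac\vartheta2\operatorname{ave}_\omega\sum_{o\in O}\min\{P_\omega(o),P_{\omega^o}(o)\}.\tag{7.20}$$

**The parametric term.** Here $s\ge d$ is arbitrary. Let $k=\lfloor\log_ds\rfloor$, and put $S(1)=1$, $S(0)=-1$ and $S(x)=0$ otherwise. For $x'\in\mathcal X$ and $w\in\mathcal X^{k-1}$ define
$$g_\omega(x|x'w)=1/d+\zeta\,\omega(w)S(x')S(x),\qquad\omega(w)\in\{-1,1\},$$
where $\zeta=c_1\min(1,\sqrt{s/n})$. For small $c_1$ these chains belong to $\mathcal M(s)$. The uniform law on $\mathcal X^k$ is stationary for each of them.

Changing one coordinate changes the training law by Kullback-Leibler information at most $Cn\zeta^2/s$. For small $c_1$, the two training laws therefore have overlap at least $3/4$.

Attach the coordinate $w$ to an outcome with test context $x'w$. With probability $2/d$ we have $S(x')\ne0$. We may then take $\vartheta=c\zeta^2$ for $\ell_{KL}$ and $\ell_{L_2}$, and $\vartheta=2\zeta$ for $\ell_{01}$.

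Let $\nu$ count the occurrences of $w$ ending at the $D$ preceding test times. A repetition at a given lag has probability at most $\rho^{k-1}$. So $\mathbb E[\zeta\nu]\le\zeta D\rho^{k-1}\le C$. The test log-likelihood ratio is at most $C\zeta\nu$ in absolute value.

Let $O$ consist of the short outcomes with $S(x')\ne0$ and $\zeta\nu\le C'$, where $C'$ is large. The sum in (7.20) is then at least $c$, and
$$R_\ell(n,s)\ge c\min\{1,r_\ell(n,s)\}.\tag{7.21}$$

**The hidden mass.** Put $\psi=\min\{1,\Psi(n,s)\Lambda^{-4/\beta}\}$ and $\theta=n\psi$. It remains to prove $R_\ell(n,s)\ge c\psi$.

By (7.21), we may assume that $s$ is large and that $\theta>s$. Then $s<n<s^A$ by (7.3). By (7.2), a maximizer $(u,v)$ in (2.1) has $u+2v<1$. With $\xi=sn$ and $\eta=s\theta$,
$$v<1/2,\qquad\xi^u\eta^v\le s/\Lambda^2.\tag{7.22}$$
The construction below works for any point of $\mathcal C$ satisfying (7.22).

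We build a source with a common regime lasting about $n$ steps and a second regime lasting about $\theta$ steps. The regime is remembered by a vote over the past, an idea from Bramson and Kalikow (1993). The vote stops at probability thresholds, as in the trees of Tunstall (1967). All unknown parameters are placed in the second regime.

Let $r=p^uq^v$ and $\kappa=\sqrt{\rho\delta}-\delta>0$. Since $u+v\le1$, we have $r\in\Delta$. Since $v<1/2$, we have $r(0)\ge\sqrt{\rho\delta}$. Thus
$$r(0)\le\rho,\qquad r(1)\le\rho-\kappa.\tag{7.23}$$

*The tree.* Fix $\epsilon=\delta/8$. Let $h_0$ and $h_1$ be the smallest integers with $\delta^{h_0}\le\epsilon/\theta$ and $\delta^{h_1}\le\epsilon/n$. Take as internal nodes
$$I=\{w:\ \xi p(w)\ge1,\ \eta q(w)\ge1,\ w\text{ contains neither }0^{h_0}\text{ nor }1^{h_1}\}.$$
This set is closed under taking contiguous subwords, so the contexts $Z_t$ form an irreducible Markov chain. Their lengths lie between $L=\lfloor\Lambda/\log(1/\delta)\rfloor$ and some $k\le C\Lambda$.

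Every $w\in I$ has $r(w)\ge\xi^{-u}\eta^{-v}\ge\Lambda^2/s$. Hence $|I|\le(k+1)s/\Lambda^2$, and there are at most $s$ contexts. For $d=2$ and $u=v$ the law $r$ is uniform, which gives the bound on the order in Remark 3.3.

A context beginning with $0^{h_0}$ has *type 0*, and one beginning with $1^{h_1}$ has *type 1*. Any other context $w$ has type 1 if $\xi p(w)<1$, and type 0 otherwise. In the last case $\eta q(w)<1$. Every context satisfies $\eta q(w)\ge\delta$.

*The kernels.* Put $\rho'=\rho-\kappa/2$, and let $\mu$ be a large integer constant. Let $\Phi$ be the set of type 1 contexts which end in $01^\mu$ and whose last $i$ symbols contain at least $\rho'i$ ones for every $i\le L$. Two visits to $\Phi$ are more than $\mu$ steps apart.

For $\omega\in\{p,q\}^\Phi$, let $P_\omega$ use the law $p$ at type 0 contexts, $\omega(w)$ at $w\in\Phi$, and $q$ at the other type 1 contexts. The following estimates are uniform in $\omega$.

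*(a) If the past at time 0 ends in $0^{h_0}$, then with probability at least $1/2$ the type is 0 at all times $0,\dots,2n$.*

Until the first time $t$ of type 1, the symbols are drawn from $p$. They contain $1^{h_1}$ by time $2n$ with probability at most $2\epsilon$.

Otherwise $Z_t=w$ satisfies $\xi p(w)<1$ and $\eta q(w)\ge\delta$. By (7.22),
$$p(w)=r(w)p(w)^{1-u}q(w)^{-v}\le\frac{r(w)}{\delta n\Lambda^2}.$$
The context $w$ is a suffix of $0^{h_0}X_1^t$. So $w=0^jw'$ with $j\ge0$ and $w'$ a suffix of $X_1^t$. Since $r(0)\le p(0)$, the displayed bound also holds for $w'$.

Summing over all $w'$ of length at most $k$ and over $t\le2n$ gives at most $(2n+1)(k+1)/(\delta n\Lambda^2)=o(1)$. This proves (a).

*(b) If the past at time 0 ends in $1^{h_1}$, then with probability at least $1/2$ the type is 1 at all times up to $\theta$. The first time of type 0 equals any given $t$ with probability at most $Ck/\theta$.*

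A context ending in 0 is not in $\Phi$. While the type is 1, a run $0^{h_0}$ at a given position therefore has probability at most $\delta^{h_0-1}\le1/(8\theta)$.

If the first type 0 context does not begin with such a run, it has the form $w=1^jw'$, where $w'$ is a suffix of $X_1^t$, $\eta q(w)<1$ and $\xi p(w)\ge1$. As in (a), now using $r(1)\le q(1)$,
$$q(w')\le r(w')/(\theta\Lambda^2).$$

Each visit to $\Phi$ during the generation of $w'$ multiplies its probability by at most $\rho/\delta$. Let $i(w')$ be the largest $i\le|w'|$ such that the last $\min(i,L)$ of the first $i$ symbols of $w'$ contain at least $\rho'\min(i,L)$ ones. There are at most $1+i(w')/\mu$ such visits. By (7.23) and Hoeffding's inequality, for each length $l\le k$,
$$\sum_{|w'|=l}r(w')(\rho/\delta)^{i(w')/\mu}\le\sum_{i=0}^k(\rho/\delta)^{i/\mu}e^{-\kappa^2\min(i,L)/2}\le C.$$
The last step holds for large $\mu$ because $k\le CL$.

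This second case thus has probability at most $Ck/(\theta\Lambda^2)$ at each time. Adding the two cases proves both statements of (b).

*(c) In the stationary process, the type is 0 at all times $0,\dots,n$ with probability at least $c$. A run $1^{h_1}$ ends during $[0,\theta/2]$ with probability at least $c\psi$.*

By (A), the process can be driven by independent uniform variables $U_t$ such that $U_t<\delta$ forces $X_t=1$. For $h_1<t\le\theta/2$, consider the event that $U_{t-h_1}\ge\delta$ and the next $h_1$ variables are less than $\delta$.

Any two of these events are disjoint or independent. Their probabilities add up to some $z\in[c\psi,\epsilon]$. By Bonferroni's inequality, their union has probability at least $z/2$.

In the same way, a run $0^{h_0}$ ends during $[0,\theta/2]$ with probability at least $c$. Apply (a) at the first such time. Since $\theta\le n$, stationarity gives the first statement.

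*(d) In the stationary process, with probability at least $c\psi$, the current context lies in $\Phi$ and differs from the $D$ preceding contexts.*

Condition on the past up to the first time in $[0,\theta/2]$ at which a run $1^{h_1}$ ends. By (b), with probability at least $1/2$ the type remains 1 until $t_0=\lfloor\theta\rfloor$.

On this event, for $i\le L$, the conditional probabilities of a one during the last $i$ steps up to $t_0$ add up to at least
$$\rho i-1-i/\mu\ge(\rho'+\kappa/4)i-1.$$
By Azuma's inequality, the probability that the event occurs and some such interval has fewer than $\rho'i-J$ ones is at most
$$\sum_{i\ge1}\exp\big(-2(\kappa i/4+J-1)^2/i\big).$$
This is at most $1/4$ for a large constant $J$.

Next require the following symbols to be $1^{J'}01^\mu$, with $J'$ a constant. This has conditional probability at least $\delta^{J'+\mu+1}$. If $(1-\rho')\mu\ge1$ and $(1-\rho')J'\ge J$, every suffix of length $i\le L$ then contains at least $\rho'i$ ones.

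By (b), the type first changes during these extra steps with probability $o(1)$. The last $L$ symbols repeat those at one of the $D$ preceding times with probability at most $D\rho^L=o(1)$. The event in (d) thus has conditional probability at least $c$ at time $t_0+J'+\mu+1$. Now (c) proves (d).

*Pairing.* Let $O$ be the set of short outcomes whose training contexts all have type 0 and whose test path satisfies the event in (d). The two paths are independent. Since $\psi>1/n$, (c), (d) and the choice of $D$ give $P_\omega(O)\ge c\psi$.

Attach to $o\in O$ its test context $w\in\Phi$. No transition in $o$ starts from $w$. Changing $\omega(w)$ therefore affects $P_\omega(o)$ only through the stationary probabilities of the two initial contexts.

We use the Markov chain tree theorem, cf. Anantharam and Tsoucas (1989). For a finite irreducible chain, the stationary probability of a state is proportional to the sum, over spanning trees directed towards that state, of the products of their transition probabilities. Each tree uses at most one transition from $w$. Each stationary probability hence changes by a factor between $(\delta/\rho)^2$ and $(\rho/\delta)^2$, and
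$$P_{\omega^o}(o)\ge(\delta/\rho)^4P_\omega(o).$$

The laws $p$ and $q$ have different means and different modes, so $\vartheta\ge c$ for all three losses. By (7.20), $R_\ell(n,s)\ge c\psi$. Together with (7.21), this completes the proof. □

### Proof of Corollary 3.1

(i) Here $\beta>1/2$. For $n\ge s$, (7.1) and (7.2) give
$$n\Psi(n,s)\le\max_{\mathcal C}s^{1-(2(u+v)-1)/v}\le s^{2-2\beta}.$$
So $\Psi(n,s)(\log2s)^C\le Cs/n$. For $n<s$, both bounds in Theorem 3.1 are constants.

(ii) We have
$$\log_s\Psi(n,s)\to\max_{\mathcal C}\frac{1-(1+a)(u+v)}v.$$
The minimum of $u+v$ on $\mathcal C$ is $\beta$. The limit is therefore positive for $a<\gamma$ and negative for $a>\gamma$.

Subtracting the exponents $1-a$ and $(1-a)/2$ of $r_\ell$ gives, respectively,
$$\max_{\mathcal C}\frac{1-u-2v-au}v\qquad\text{and}\qquad\max_{\mathcal C}\frac{2-2u-3v-a(2u+v)}{2v}.$$
By compactness, these are positive for $a<a_\ell$ and negative for $a>a_\ell$. The point $(\beta/2,\beta/2)$ shows that $a_{KL}\ge2\gamma-1$ and $a_{01}\ge(4\gamma-1)/3$. Both exceed $\gamma$ when $\gamma>1$. The assertion follows from Theorem 3.1. □
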